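# The Total Iteration Count of Subspace Acceleration for a Sequence of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace acceleration starts an iterative solver from the best approximation in the span of the last $M$ solutions of a sequence of linear systems. Existing analyses bound the error of one initial guess, assuming that these solutions are exact. We study the whole process, in which the solver stops at a tolerance $\tau$ and a guess that meets the tolerance is itself stored in the history. For analytic time dependence and a contractive solver, we prove that the entire sequence needs $O(\tau^{-1/(M-1)})$ iterations, however many systems it contains, provided that the time step is small or the first $M-1$ systems are solved accurately. The exponent is sharp for GMRES. For $M\approx\log(1/\tau)$ and small time steps the count is $O(\log^2(1/\tau))$, an order that no Krylov recycling method can improve. Finally, we show that starting values which merely meet the tolerance can force GMRES to iterate at every later step.

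## 1 Introduction

Implicit time stepping and the enforcement of algebraic constraints in time-dependent PDEs both produce sequences of linear systems
$$A(t_i)x(t_i)=b(t_i),\qquad t_i=i\Delta t,\quad i=0,\dots,N,\quad \Delta t=1/N,\tag{1}$$
with $A(t_i)\in\mathbb R^{n\times n}$, to be solved one after the other. When stability dictates the time step, as in explicit simulations of plasma turbulence, $N$ is very large and neighboring systems differ very little.

Two families of methods exploit this. Recycling methods carry part of a Krylov subspace from one solve to the next [12, 13]. Other methods leave the solver unchanged and improve its initial guess, by extrapolation [3] or by projection onto earlier solutions. Projection goes back to Fischer [8] and was combined with proper orthogonal decomposition (POD) in [11, 15]. Guido, Kressner and Ricci [9] minimize the residual over the span of the last $M$ solutions, which they compress with a randomized range finder.

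The available theory concerns a single step with an exact history. The initial residual is $O(\Delta t^M)$ for fixed $M$ [2], [3, Theorem 4.1]. Building on [4], it is shown in [9] to decay root-exponentially in $M$. A computed history, however, is accurate only to the solver tolerance $\tau$. Inserting errors of this size into these estimates gives a bound above $\tau$, and hence only $O(N)$ iterations in total. Yet in the experiments of [9] with a small time step, GMRES performs no iteration at most steps.

We therefore ask: *how many iterations does the whole sequence need?* There are reasons for pessimism. An accepted guess is a linear combination of earlier solutions, and after $M$ such steps no vector in the history comes from the solver. Moreover, the history covers a time $M\Delta t$, during which the true solution may vary by less than the stored errors.

In this paper, we show that the total number $W$ of iterations satisfies
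$$W=O\big(\tau^{-1/(M-1)}\big)\quad\text{uniformly in }N.\tag{2}$$
The reason is that accepted guesses are exact samples of a smooth curve, the solution of a reduced-order model. Through them, the history retains information over a time of order $\tau^{1/(M-1)}$, however small $\Delta t$ is. We are not aware of an earlier bound for this process that is sublinear in $N$.

With accurate starting values, (2) holds for every $\Delta t$. With arbitrary ones, it holds for $\Delta t\lesssim\tau^{1/R}$ with $R$ of order $M^{1/3}$, and it can fail for $R$ of order $M^{1/2}$. The exponent in (2) cannot be improved. For a history of logarithmic length and small $\Delta t$, we obtain $W=O(\log^2(1/\tau))$, with a matching lower bound even for methods that keep every Krylov vector and know all right-hand sides in advance.

Section 2 states the algorithm. Section 3 proves the upper bounds, first without and then with compression. Section 4 proves the lower bounds by means of three explicit test cases.

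## 2 Algorithm

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $0<\tau\le1/2$, and arithmetic is exact. We write $x_i$ for the computed solution of the $i$th system, $\rho_i=\|b(t_i)-A(t_i)x_i\|$ for its residual norm, and
$$X_i=[\,x_{i-M+1}\,|\cdots|\,x_i\,]$$
for the history matrix, omitting columns with negative index.

> **Algorithm 1** (Solution of the sequence (1))
>
> **Require:** starting values $x_0,\dots,x_{\ell-1}$ with $1\le\ell\le M$ and $\rho_0,\dots,\rho_{\ell-1}\le\tau$.
>
> Set $\mathcal S_\ell=\operatorname{span}(X_{\ell-1})$. For $i=\ell,\dots,N$:
>
> 1. Compute $s_i=\operatorname{argmin}_{s\in\mathcal S_i}\|b(t_i)-A(t_i)s\|$, and let $\hat\rho_i$ be the minimum.
> 2. If $\hat\rho_i\le\tau$, set $x_i=s_i$ and $\mathcal S_{i+1}=\mathcal S_i$. The step is called *idle*.
> 3. Otherwise, run the solver from $s_i$, let $x_i$ be the first iterate with residual norm at most $\tau$, and set $\mathcal S_{i+1}=\operatorname{span}(X_i)$. The step is called *active*.

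The space $\mathcal S_{i+1}$ always contains the columns of $X_i$ and has dimension at most $M$. Algorithm 1 therefore coincides with the uncompressed method of [9] when the history matrices have full column rank. More generally, the two agree unless the rank drops at an idle step, a case treated in Remark 10.

We let $W$ be the total number of solver iterations in steps $\ell,\dots,N$. It does not include the least-squares problem in line 1, which is solved at every step.

## 3 Convergence Analysis

We use a quantitative form of the analyticity assumption of [9], imposed on the whole time interval.

**Assumption 1.** The functions $A$ and $b$ are real on $[0,1]$, and $A$ is invertible there. There are $0<a\le1$ and $\beta\ge1$ such that, for every $t\in[0,1]$, both are analytic near the disc $|z-t|\le a$ and satisfy on it
$$\|A(z)A(t)^{-1}-I\|\le\tfrac14,\qquad\|b(z)\|\le\beta .$$

By compactness, such $a$ and $\beta$ exist whenever $A$ and $b$ are real analytic on $[0,1]$ and $A$ is invertible. With maxima over $[0,1]$, we set
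$$\alpha=\max\|A(t)\|,\qquad\Lambda=\alpha\max\|A(t)^{-1}\|,\qquad\kappa=5\beta\Lambda .$$

**Assumption 2.** There is $q\in(0,1)$ such that, for every system, initial guess and $k\ge1$, the residual norm after $k$ solver iterations is at most $q^k$ times the initial one.

This holds for right-preconditioned GMRES if the preconditioned matrices are uniformly bounded and have uniformly positive definite symmetric parts [7]. The upper bounds use nothing else about the solver.

### 3.1 Memory of the solution time history

For a subspace $\mathcal V\subseteq\mathbb R^n$, define
$$\xi_{\mathcal V}(t)=\operatorname*{argmin}_{v\in\mathcal V}\|b(t)-A(t)v\|,\qquad r_{\mathcal V}(t)=b(t)-A(t)\xi_{\mathcal V}(t),\qquad d_{\mathcal V}(t)=\|r_{\mathcal V}(t)\|.$$
The curves $\xi_{\mathcal V}$ and $r_{\mathcal V}$ are smooth uniformly in $\mathcal V$, whatever errors went into the construction of $\mathcal V$.

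**Lemma 3.** *For all $\mathcal V$, $t\in[0,1]$ and $k\ge0$,*
$$\alpha\|\xi_{\mathcal V}^{(k)}(t)\|\le\kappa\,k!\,a^{-k},\qquad\|r_{\mathcal V}^{(k)}(t)\|\le\kappa\,k!\,a^{-k}.$$

*Proof.* Choose a basis $B$ of $\mathcal V$ such that $A(t)B$ has orthonormal columns. Then $\alpha\|B\|\le\Lambda$. For $|z-t|\le a$, the matrix $F(z)=A(z)B$ satisfies $\|F\|\le5/4$ and $\|F^TF-I\|\le9/16$. Hence $y=(F^TF)^{-1}F^Tb$ is analytic on this disc, with $\|y\|\le\frac{16}{7}\cdot\frac54\beta\le3\beta$. The functions $By$ and $b-Fy$ extend $\xi_{\mathcal V}$ and $r_{\mathcal V}$, and Cauchy's estimates give the claim. ∎

Let $\lambda_u$ be the Lagrange polynomials for $p$ consecutive grid points $t_u$. Lemma 3 and the interpolation error formula give
$$\alpha\Big\|\xi_{\mathcal V}(t)-\sum_u\lambda_u(t)\xi_{\mathcal V}(t_u)\Big\|\le\kappa a^{-p}\prod_u|t-t_u| .\tag{3}$$
If all nodes are within $H\Delta t$ of $t$, then also
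$$\sum_u|\lambda_u(t)|\le\sum_{k=0}^{p-1}\frac{H^{p-1}}{k!\,(p-1-k)!}\le2H^{p-1}.\tag{4}$$

The next lemma is the central observation: rebuilding the search space loses little accuracy, even at times far outside the history window.

**Lemma 4.** *Let $1\le p\le M-1$. If step $i$ is active and steps $i-p,\dots,i-1$ are idle, then*
$$d_{\mathcal S_{i+1}}(t)\le d_{\mathcal S_i}(t)+\kappa a^{-p}\prod_{u=i-p}^{i-1}|t-t_u|\qquad\text{for all }t\in[0,1].$$

*Proof.* For $u=i-p,\dots,i-1$ we have $\xi_{\mathcal S_i}(t_u)=x_u\in\mathcal S_{i+1}$. The interpolant of $\xi_{\mathcal S_i}$ at these nodes thus takes its values in $\mathcal S_{i+1}$. Now apply (3). ∎

### 3.2 Number of iterations without compression

For $p\ge1$, let
$$K_p=\frac{24p^2}{1-q},\qquad h_p=a\Big(\frac{\tau}{4K_p\kappa}\Big)^{1/p}.$$
The letter $C$ denotes constants depending only on $a,\kappa,q$, while $C_M$ may also depend on $M$. Note that $h_p\le a$ and $1/h_p\le C\tau^{-1/p}$.

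**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, and let $1\le p\le M-1$.*

*(a) If $\Delta t\le(1-q)a\tau/(2\kappa p)$, then $W\le Cp^2\tau^{-1/p}$.*

*(b) If $\ell=p$ and $\rho_0,\dots,\rho_{p-1}\le\tau\Delta t^{p-1}/(4\Lambda)$, then $W\le Cp^4\tau^{-1/p}$ for every $\Delta t$. If moreover $\Delta t\le h_p/(2pK_p)$, then each active step takes one iteration, and the active times are at distance more than $h_p/(2K_p)$ from each other and from $0$. In particular, $W\le2K_p/h_p$.*

*(c) If $R\ge1$ is an integer with $M\ge24R^3/(1-q)$ and $\Delta t\le h_R/(3MK_R)$, then $W\le C_M\tau^{-1/(M-1)}$.*

Parts (a) and (c) allow arbitrary starting values. The choice $p=M-1$ gives (2). The accurate start in (b) is needed only when (a) does not apply, that is, when $N=O(1/\tau)$. For fixed $M$ it then costs $O(\log(1/\tau))$ iterations. If $M>\lceil\log(1/\tau)\rceil$, the choice $p=\lceil\log(1/\tau)\rceil$ in (a) gives
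$$W\le C\log^2(1/\tau).\tag{5}$$

#### 3.2.1 Proof of Theorem 5

If active steps are rare, Lemma 4 shows that the current space is accurate over a long stretch of the past. Its residual then varies slowly, which keeps active steps rare. We begin with the slow variation, using the grid argument of Ehlich and Zeller [6].

**Lemma 6.** *Let $H,j$ be integers with $4p^2\le H\le j\le N$ and $\kappa(H\Delta t/a)^p\le\tau$. If $d_{\mathcal V}(t_u)\le2\tau$ for $u=j-H,\dots,j-1$, then*
$$d_{\mathcal V}(t_j)\le d_{\mathcal V}(t_{j-1})+10p^2\tau/H .$$

*Proof.* Let $\|\cdot\|_J$ be the maximum norm on $J=[t_{j-H},t_j]$, and let $P$ be the Taylor polynomial of $r=r_{\mathcal V}$ of degree $p-1$ at the midpoint of $J$. By Lemma 3,
$$\|r-P\|_J\le\tau/2,\qquad\|r'-P'\|_J\le p\tau/|J|.$$
Markov's inequality, applied to $v^TP$ for unit vectors $v$, gives $\|P'\|_J\le2(p-1)^2\|P\|_J/|J|$. Put $D=\Delta t\,\|r'\|_J$. Since $\|r\|_J\le2\tau+D$, we obtain
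$$D\le\frac{2p^2}{H}\Big(\|r\|_J+\frac\tau2\Big)\le\frac{5p^2\tau}{H}+\frac D2 .$$
Hence $D\le10p^2\tau/H$. ∎

**Lemma 7.** *Let $1\le p\le M-1$, let $H$ be an integer with $K_p\le H\le h_p/\Delta t$, and let $\max(H,\ell)\le j\le N$. Suppose that at most $4K_p$ of the steps $j-H,\dots,j-1$ are active, and that each of these is immediately preceded by $p$ idle steps. Then*
$$\hat\rho_j\le\rho_{j-1}+12p^2\tau/H.\tag{6}$$

*Proof.* Fix $u$ with $j-H\le u<j$. The space $\mathcal V=\mathcal S_{\max(u+1,\ell)}$ contains $x_u$, so $d_{\mathcal V}(t_u)\le\tau$. By Lemma 4, each later active step before $j$ increases this residual by at most $\kappa(H\Delta t/a)^p\le\tau/(4K_p)$. Thus $d_{\mathcal S_j}(t_u)\le2\tau$. Apply Lemma 6 and use $d_{\mathcal S_j}(t_{j-1})\le\rho_{j-1}$. ∎

**Lemma 8.** *Suppose that $\hat\rho_j\le\rho_{j-1}+\eta\tau$ on a range of consecutive steps, where $0<\eta\le(1-q)/2$. Then each active step in this range takes one iteration, and any two of them are more than $(1-q)/(2\eta)$ steps apart.*

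*Proof.* At an active step $i$ we have $\hat\rho_i\le(1+\eta)\tau$, so one iteration gives $\rho_i\le(q+\eta)\tau\le\tau$. If $i+k$ is the next active step in the range, then
$$\tau<\hat\rho_{i+k}\le(q+\eta+k\eta)\tau\le(q+2k\eta)\tau.\qquad∎$$

For $\eta=12p^2/H$, as in (6), this separation equals $H/K_p$.

**Proof of (b).** Write $K=K_p$ and $h=h_p$. First let $\Delta t\le h/(2pK)$, and put $H=\lfloor h/\Delta t\rfloor$. Then $pK\le h/(2\Delta t)\le H\le N$.

Interpolating the starting values, and using (3) with $\mathcal V=\mathbb R^n$ together with (4), we find for $j\le H$ that
$$d_{\mathcal S_p}(t_j)\le\kappa(h/a)^p+2H^{p-1}\Lambda\max_{u<p}\rho_u\le\tau .$$
Hence steps $p,\dots,H$ are idle.

We prove (6) for all $j>H$ by induction. If it holds for the steps strictly between $H$ and $j$, then by Lemma 8 the active steps before $j$ are more than $H/K\ge p$ apart. Each of them is therefore preceded by $p$ idle steps, and at most $K+1$ of them lie in $[j-H,j-1]$. Lemma 7 gives (6) at step $j$. Lemma 8 now yields the second assertion of (b).

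It remains to consider $\Delta t>h/(2pK)$, that is, $N<2pK/h$. Polynomial extrapolation from $x_{j-p},\dots,x_{j-1}\in\mathcal S_j$ has coefficients of absolute sum $2^p-1$, so
$$\hat\rho_j\le\kappa(p\Delta t/a)^p+2^p\Lambda\tau\le\Lambda\tau\,(2+p\Delta t/h)^p.$$
Each step thus takes at most $(1+\log\Lambda+p+p^2\Delta t/h)/(1-q)$ iterations. Summing over at most $N$ steps gives $W\le Cp^4/h$. ∎

For arbitrary starting values, we show that the gaps between active steps grow by themselves. For $j_0\ge\ell$, let $\mathsf P(j_0,G)$ be the statement that all active steps from $j_0$ on take one iteration and are more than $G$ steps apart. Put $g_r=h_r/(3K_r)$.

**Lemma 9.** *Suppose that $\mathsf P(j_0,G)$ holds, that $1\le r\le\min(G,M-1)$, and that $G\Delta t\le g_r$. Then $\mathsf P(j_1,2G)$ holds for some $j_1\ge j_0$ such that steps $j_0,\dots,j_1-1$ take at most $4K_r$ iterations in total.*

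*Proof.* Let $H=\lceil2K_rG\rceil\le3K_rG\le h_r/\Delta t$ and $j_1=j_0+r+H$. For $j\ge j_1$, at most $1+H/G\le4K_r$ of the steps $j-H,\dots,j-1$ are active, and each is preceded by $r$ idle steps. Lemmas 7 and 8, with $r$ in place of $p$, give $\mathsf P(j_1,2G)$. The steps in between take at most $1+(r+H)/G\le4K_r$ iterations. ∎

**Proof of (a).** By Lemma 3, $\hat\rho_j\le\rho_{j-1}+\kappa\Delta t/a$ for all $j\ge\ell$. Lemma 8 gives $\mathsf P(\ell,G)$ with $G=(1-q)a\tau/(2\kappa\Delta t)$, which satisfies
$$G\ge p,\qquad G\Delta t>g_1.\tag{7}$$

Let $r_k=\min(2^k,p)$. For $k=1,\dots,\lceil\log_2p\rceil$ in turn, apply Lemma 9 with $r=r_k$ until $G\Delta t>g_{r_k}$. Stage $k$ begins with $G\Delta t>g_{r_{k-1}}$, and $g_{r_k}/g_{r_{k-1}}\le a/h_{r_{k-1}}$. With $L=\log(1/\tau)$, the number of doublings in this stage is therefore at most
$$1+\log_2(a/h_{r_{k-1}})\le C(1+L/r_k).$$
All stages together account for at most $C\sum_k(r_k^2+r_kL)\le C(p^2+pL)$ iterations. The remaining steps take at most $1+1/g_p\le Cp^2\tau^{-1/p}$. The claim follows from $L/p\le e^{L/p}=\tau^{-1/p}$. ∎

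**Proof of (c).** Take $p=M-1$. We may assume that the condition in (a) fails. The steps before step $M$ take at most $C_M\log(1/\tau)$ iterations, because $\hat\rho_j\le\beta$.

For $j\ge M$, the space $\mathcal S_j$ contains $x_{j-M},\dots,x_{j-1}$. Hence Lemma 6 applies with order $R$ and $H=M$. Since $M/K_R\ge R$, Lemma 8 gives $\mathsf P(M,R)$. Since $M\Delta t\le g_R$, we can apply Lemma 9 with $r=R$ until $G\ge M$, which accounts for at most $C_M$ iterations. Now (7) holds, and the proof of (a) bounds the remaining iterations. ∎

**Remark 10.** Suppose that $\mathcal S_{i+1}=\operatorname{span}(X_i)$ is also imposed after idle steps, so that the space may shrink. Then (a) remains true for $p\le M/2$, with $C_M$ in place of $C$ and without any rank assumption.

Only the bound $d_{\mathcal S_j}(t_u)\le2\tau$ in Lemma 7 needs a new argument, and (a) uses it only for $u\ge\ell$. Move backwards from $k=j$ until $k\le u+M$, when $x_u\in\mathcal S_k$, as follows.

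- If some step $i\in[k-p,k-1]$ is active, then $\mathcal S_k$ contains $x_{i-p},\dots,x_{i-1}$, and we move to $\mathcal V=\mathcal S_i$.
- Otherwise, $\mathcal S_k$ contains $x_{k-p},\dots,x_{k-1}$, and we move to $\mathcal V=\mathcal S_{k-1}$.

The spaces decrease along idle steps. In both cases the $p$ vectors lie in $\mathcal V$ and are therefore samples of $\xi_{\mathcal V}$, so the proof of Lemma 4 applies. A move of the second kind costs nothing unless the dimension drops, which happens at most $M+4K_p$ times. It thus suffices to replace $4K_p$ by $8K_p+M$ in the definition of $h_p$.

### 3.3 Number of iterations with compression

We now let line 3 of Algorithm 1 set $\mathcal S_{i+1}=\operatorname{span}(Q)$, where $Q$ has at most $m$ orthonormal columns and
$$\|(I-QQ^T)X_i\|\le\Gamma\,\sigma_{m+1}(X_i)\tag{8}$$
for some $\Gamma\ge1$. Here $\sigma_k$ is the $k$th singular value, so POD has $\Gamma=1$. Unlike in [9], the compressed basis is renewed only after active steps.

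**Corollary 11.** *Let $3\le m<M$ and $p=m-1$. Suppose that Assumptions 1 and 2 hold and that the starting values are as in Theorem 5(b). If (8) holds at every active step and $\Delta t\le h_p/(2\Gamma K_pM^m)$, then*
$$W\le2K_p/h_p\le Cm^2\tau^{-1/(m-1)}.$$
*If instead $Q$ is an orthonormal basis of $\operatorname{span}(X_iZ)$, with a fresh $M\times m$ standard Gaussian matrix $Z$ at each active step, this bound holds with probability at least $1-C_M\Delta t\,\tau^{-2/(m-1)}$.*

*Proof.* We repeat the induction for (b), now with $H\ge\Gamma KM^m$. Put $\delta=\kappa(H\Delta t/a)^p\le\tau/(4K)$.

By the induction hypothesis, each earlier active step $i$ is preceded by $M-1$ idle steps. All columns of $X_i$ but the last are therefore samples of $\xi_{\mathcal S_i}$. Replacing them by the values of an interpolant of degree $p-1$ produces a matrix of rank at most $m$. By (3), the left-hand side $\varepsilon$ of (8) satisfies
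$$\alpha\varepsilon\le\Gamma\sqrt M\,\kappa(M\Delta t/a)^p\le\frac{\delta}{2H^{p-1}}.$$

In Lemma 4 we now multiply the interpolant by $QQ^T$. By (4), each active step then contributes at most $2\delta$ in the proof of Lemma 7. If $u$ itself is active, it contributes $\alpha\varepsilon\le\delta$. There are at most $K+1$ contributions, so again $d_{\mathcal S_j}(t_u)\le2\tau$. Since $p\ge2$, we also have $d_{\mathcal S_j}(t_{j-1})\le\rho_{j-1}+\tau/H$. Lemma 6 gives (6), which closes the induction.

In the Gaussian case, condition on $X_i$. By [10, Theorem 9.1], (8) holds with the factor $1+\|Z_2\|\|Z_1^{-1}\|$. Here $Z_1$ and $Z_2$ are independent standard Gaussian matrices of sizes $m\times m$ and $(M-m)\times m$. By [10, Proposition A.3], $\mathbb P(\|Z_1^{-1}\|\ge s)\le2\sqrt m/s$. Hence (8) fails with conditional probability at most $C_M/\Gamma$.

Take $\Gamma=h/(2KM^m\Delta t)$; the claim is trivial if this is less than $1$. If (8) holds for the first $\lceil2K/h\rceil$ sketches drawn, the induction shows that no further sketch is drawn. A union bound completes the proof. ∎

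## 4 Lower Bounds: Test Cases

In this section, $A$ is constant and Algorithm 1 uses GMRES without preconditioning or compression.

### 4.1 Sharpness of the exponent

The known $O(\Delta t^M)$ accuracy suggests the exponent $1/M$ in (2). However, one order can be lost. Let $p=M-1\ge1$, let $e_0,\dots,e_{p+1}$ be the unit vectors of $\mathbb R^{p+2}$, and set
$$A=I_p\oplus\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad b(t)=\sum_{k=0}^pt^ke_k.\tag{9}$$
Since $\|I-A/2\|=1/2$, Assumption 2 holds with $q=1/2$.

**Theorem 12.** *Apply Algorithm 1 to (9) with $p$ exact starting values. There is $c_M>0$ such that $W\ge c_M\tau^{-1/(M-1)}$ for all sufficiently small $\tau$ and all $\Delta t\le\tau^{(p+1)/p^2}$.*

*Proof.* We show that the residual alternates between two directions, as it does for steepest descent [1]. Put $h=\tau^{1/p}$, so that $\Delta t^p\le\tau h$ and $\Delta t=o(h)$. All implied constants depend only on $M$.

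Let $\theta_0=0$, and let $\theta_1<\theta_2<\cdots$ be the active times. By Theorem 5(b), these times are more than $ch$ apart, and each active step takes one iteration. Let $\mathcal V_0=\mathcal S_p$, let $\mathcal V_k$ be the space formed at time $\theta_k$, and put $\mathcal U_k=(A\mathcal V_k)^\perp\ne\{0\}$.

Let $\mathcal F(\theta)$ be the plane spanned by $e_{p+1}$ and the coefficient vector of the polynomial $(t-\theta)^p$. It depends smoothly on $\theta$. Suppose that $\theta_k\le3/4$ and that $w\in\mathcal U_k$ is a unit vector. Then $|w^Tb(t)|\le d_{\mathcal V_k}(t)\le\tau$ at the grid points of $[\theta_k,\theta_k+ch]$. Interpolation at $p+1$ such points, with spacing of order $h$, shows that the coefficient of $(t-\theta_k)^j$ in $w^Tb(t)$ is $O(h^{p-j})$. Hence
$$\operatorname{dist}(w,\mathcal F(\theta_k))=O(h).\tag{10}$$

Call $k$ *regular* if $\theta_k\le1/2$ and $r_{\mathcal V_k}(t)=w_kw_k^Tb(t)$ for a unit vector $w_k\in\mathcal U_k$ with $|w_k^Te_p|\ge1/4$. The index $0$ is regular, with $w_0=e_p+O(\Delta t)$ the normalized coefficient vector of $\prod_{u<p}(t-t_u)$. Suppose that $0,\dots,k$ are regular.

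The polynomial $w_k^Tb$ has degree $p$ and leading coefficient of modulus at least $1/4$. It is bounded by $\tau$ on the grid from $\theta_k$ until the next active time. Taking a $p$th difference shows that $\theta_{k+1}$ exists and that $\theta_{k+1}-\theta_k=O(h)$.

Let $w\in\mathcal U_{k+1}$ be a unit vector. The polynomial
$$f(t)=w^TA\xi_{\mathcal V_k}(t)=w^T(I-w_kw_k^T)b(t)$$
vanishes at the $p$ grid points preceding $\theta_{k+1}$, and its coefficient of $t^p$ has modulus at most $1$. Thus $|f(\theta_{k+1})|\le p!\,\Delta t^p\le p!\,\tau h$. The GMRES iteration adds to the guess its residual, multiplied by a number in $[1/3,1]$. This correction equals $\gamma w_k$ with $|\gamma|\ge\tau/3$. The new solution lies in $\mathcal V_{k+1}$, so $f(\theta_{k+1})+\gamma w^TAw_k=0$, and therefore
$$w^TAw_k=O(h).\tag{11}$$

By (10), both $w$ and $w_k$ are within $O(h)$ of the plane $\mathcal F(\theta_{k+1})$. As $w_k^TAw_k\ge1$, the projection of $Aw_k$ onto this plane has norm at least $1/2$. Consequently, any two unit vectors that are within $O(h)$ of the plane and satisfy (11) agree up to sign and an error $O(h)$. In particular, $\mathcal U_{k+1}$ is spanned by a single unit vector $w_{k+1}$.

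The vector $w_{k-1}$ has the same two properties. For $k\ge1$ this follows from (10), the previous instance of (11), and the symmetry of $A$. For $k=0$ it holds with $w_{-1}:=(e_p-2e_{p+1})/\sqrt5$. After a choice of sign, we conclude that
$$w_{k+1}=w_{k-1}+O(h).$$
Since $w_0^Te_p=1-O(h)$ and $w_{-1}^Te_p=1/\sqrt5>1/4$, all indices up to a fixed positive multiple of $1/h$ are regular. ∎

### 4.2 Optimality among Krylov methods

A *Krylov method with $W'$ products* generates vectors $z_1,\dots,z_{W'}$ with
$$z_k\in\operatorname{span}\big(b([0,1])\big)+\operatorname{span}(Az_1,\dots,Az_{k-1}),$$
and returns $x_0,\dots,x_N$ from their span. This covers block methods and recycling with unlimited memory. It also covers Algorithm 1 with $\ell=1$ and $x_0$ computed from a zero guess. In that case $W'=W+O(\log(1/\tau))$. The following result therefore shows that (5) has optimal order. For lower bounds on a single system in a more general model, see [5].

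**Theorem 13.** *Let $0<q<1$ and $1\le d=\lfloor\frac15\log(1/\tau)\rfloor\le N$. There are $A$ and $b$, satisfying $\|I-A\|\le q$ and Assumption 1 with $a=1$, $\beta=2$, for which every Krylov method achieving $\rho_0,\dots,\rho_N\le\tau$ uses $W'\ge qd^2$ products.*

*Proof.* We use a block version of the classical shift example. Let $T$ be the down shift on $d^2+1$ blocks of size $d$, and put $A=I-qT$. Let $b(t)$ have first block $(1,t/4,\dots,(t/4)^{d-1})$ and be zero elsewhere. Let the columns of $B$ be the values of $b$ at $d$ grid points with spacing at least $1/(2d)$. With $\operatorname{vol}Y=\det(Y^TY)^{1/2}$, Vandermonde's formula gives
$$\operatorname{vol}B\ge\prod_{k=0}^{d-1}k!\,(8d)^{-k}\ge(8e)^{-d^2}\ge e^{-4d^2}.$$

We may assume that $W'\le d^2$ and, after discarding dependent vectors, that $Y=[z_1|\cdots|z_{W'}]$ has full column rank. By induction, $z_k$ is supported in the first $k$ blocks, so $T$ is isometric on $\operatorname{span}(Y)$.

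Each $z_k$ is a combination of the columns of $[B\,|\,AY]$ that precede $Az_k$. Subtracting it from $Az_k$ preserves the volume. Since the columns of $B$ are orthogonal to the range of $T$,
$$\operatorname{vol}[B\,|\,AY]=\operatorname{vol}[B\,|\,qTY]=q^{W'}\operatorname{vol}B\,\operatorname{vol}Y .$$
On the other hand, each column of $B$ is within $\tau$ of $\operatorname{span}(AY)$, so
$$\operatorname{vol}[B\,|\,AY]\le\tau^d(1+q)^{W'}\operatorname{vol}Y.$$
Thus $e^{W'/q}\ge(1+1/q)^{W'}\ge\tau^{-d}e^{-4d^2}\ge e^{d^2}$. ∎

### 4.3 Dependence on the starting values

One might expect errors in the starting values to be forgotten once they leave the history. The last test case shows that they can persist indefinitely.

**Theorem 14.** *Let $0<q<1$ and $2\le R\le M-1$, with $R(R+1)\ge2(M+1)\log(6/q)$. For every sufficiently small $\Delta t$ and $\tau=\Delta t^{R-1}$, there are a real normal matrix $A$ of order $M+1$, a right-hand side $b$, and $M$ starting values with residual norms at most $\tau$, such that every step is active. Here $\|I-A\|\le q$, and Assumption 1 holds with $a=1$ and $\beta$ depending only on $M$ and $q$.*

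In this example $W\ge\tau^{-1/(R-1)}-M$. By Theorem 5(b), the same problem needs only $O(\tau^{-1/(M-1)})$ iterations after an accurate start. The errors in the example oscillate at frequencies supplied by the following lemma.

**Lemma 15.** *Let $\nu=M+1-R$. There is a set of distinct points $z_1,\dots,z_\nu\ne1$ on the unit circle, closed under conjugation, such that $\omega_0(z)=(z-1)^R\prod_{k\le\nu}(z-z_k)$ satisfies*
$$\sum_{k\le\nu}\frac1{|\omega_0'(z_k)|}\le\sqrt2\,\exp\Big(-\frac{R(R+1)}{2(M+1)}\Big).$$

*Proof.* Let $w(s)=(1-s^2)^{(R+1)/2}$, and let $P$ be a monic polynomial of degree $\nu-1$ minimizing $E=\max_{[-1,1]}|wP|$. By symmetrization, we may take $P$ even or odd. By Chebyshev's alternation theorem, $wP$ takes the values $\pm E$ alternately at $\nu$ points $s_k\in(-1,1)$. Since $wP$ has at most $\nu$ critical points there, the $s_k$ are symmetric about $0$.

Define $z_k$ from $s_k$ through $s=\cos(\phi/2)$ and $z=e^{\mathrm i\phi}$, with $0<\phi<2\pi$. By symmetry,
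$$|\omega_0(z)|=2^{M+1}(1-s^2)^{R/2}\prod_k|s-s_k|,$$
and hence $|\omega_0'(z_k)|=2^Mw(s_k)\prod_{l\ne k}|s_k-s_l|$. The leading coefficient of $P$ is $1=\sum_kP(s_k)/\prod_{l\ne k}(s_k-s_l)$, and all terms have the same sign. The sum in the lemma therefore equals $1/(2^ME)$.

Finally, the minimal property and the norm of the monic Gegenbauer polynomial of degree $M-R$ and parameter $R+1$ [14, §4.7] give
$$E^2\ge\frac1\pi\int_{-1}^1P(s)^2(1-s^2)^{R+1/2}\,ds\ge\frac{(M-R)!\,(M+R+1)!}{2^{2M+1}\,M!\,(M+1)!}.$$
It follows that
$$2\,(2^ME)^2\ge\prod_{l=1}^R\frac{M+1+l}{M+1-l}\ge e^{R(R+1)/(M+1)}.\qquad∎$$

*Proof of Theorem 14.* Call the points of Lemma 15 *fast*, and add $R$ *slow* points
$$z_{\nu+l}=e^{\mathrm if_l\Delta t},\qquad f_l=l-(R+1)/2,\quad l=1,\dots,R.$$
With $\omega(z)=\prod_{k=1}^{M+1}(z-z_k)$ and $c_k=z_k^M/\omega'(z_k)$, Lagrange interpolation gives
$$\sum_kc_k=1,\qquad\sum_kc_kz_k^{-j}=0\quad(1\le j\le M).\tag{12}$$
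For small $\Delta t$, Lemma 15 and $\sqrt2/6<1/4$ imply $\sum_{k\le\nu}|c_k|\le q/4$. For the slow points, $c_k=O(\Delta t^{1-R})$.

For fast $k$, put $\mu_k=|c_k|/q$ and $\psi_k=-qc_k/|c_k|$. The numbers
$$\epsilon_1=\sum_{k\le\nu}(1-\psi_k)\mu_k,\qquad\epsilon_2=\sum_{k\le\nu}(\psi_k-|\psi_k|^2)\mu_k$$
are real, with $|\epsilon_1|\le1/2$ and $|\epsilon_2|\le q/2$. For slow $k$, put
$$\psi_k=-\frac{\epsilon_2}{1-\epsilon_1},\qquad\mu_k=\frac{1-\epsilon_1}{R(1-\psi_k)}\ge\frac1{4R}.$$
Then $|\psi_k|\le q$ for all $k$, and
$$\sum_k(1-\psi_k)\mu_k=1,\qquad\sum_k(\psi_k-|\psi_k|^2)\mu_k=0.\tag{13}$$

We work in the real Euclidean space of those vectors in $\mathbb C^{M+1}$ whose entries at conjugate points are conjugate. Define
$$D=\operatorname{diag}(z_k),\quad A=I-\operatorname{diag}(\psi_k),\quad u_k=\gamma\sqrt{\mu_k},\quad v_k=\psi_ku_k,\quad y_k=\frac{\gamma c_k}{\sqrt{\mu_k}},$$
where $\gamma>0$ is chosen so that $\|u\|=\tau/q$. Then $\gamma\le2\tau/q$ and $\|v\|\le\tau<\|u\|$.

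The fast entries of $y+v$ vanish, and the slow ones are $O(\tau\Delta t^{1-R})=O(1)$. Let $b(t)$ be obtained from $y+v$ by multiplying the $l$th slow entry by $e^{\mathrm if_lt}$. Then Assumption 1 holds uniformly in $\Delta t$, and $b(t_j)=D^j(y+v)$.

We claim that $Ax_j=D^jy$ for all $j$. For $j<M$ this defines the starting values, whose residuals are $D^jv$. Suppose that the claim holds before step $j$, and transform by the isometry $D^{-j}$, which commutes with $A$.

The space $A\mathcal S_j$ becomes the span of $D^{-1}y,\dots,D^{-M}y$. These vectors are independent, because the $z_k$ are distinct and $y$ has no zero entry. By (12), they span $u^\perp$. By (12) and (13), $u^*(y+v)=\|u\|^2$. The initial residual is therefore $u$, and the step is active.

Moreover, $u-Au=v$, and $(Au)^*v=0$ by (13). So the first GMRES iteration produces the residual $v$, and the solver stops. Transforming back gives $Ax_j=D^jy$. ∎

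## 5 Conclusions

We have analyzed subspace acceleration with the history that the method itself computes. Accepted guesses add no new direction to the search space, but they pass on what the solver has found earlier. As a result, the total number of iterations stays bounded as $\Delta t\to0$. Its worst-case order in this limit is $\tau^{-1/(M-1)}$ for fixed $M$, and $\log^2(1/\tau)$ for a history of logarithmic length. The latter is optimal among Krylov methods. Solving the first few systems more accurately extends the bound for fixed $M$ to every time step, and can lower the total count by an unbounded factor.

Three questions remain open. For arbitrary starting values and $\Delta t\approx\tau^{1/R}$, Theorems 5(c) and 14 locate the largest admissible $R$ only between the orders $M^{1/3}$ and $M^{1/2}$. Corollary 11 does not cover recompression at idle steps. Finally, the analysis assumes exact arithmetic. By (4), rounding errors in the history may be amplified by a factor of order $H^{p-1}$, which we expect to limit the order $p$ observable in floating-point computations.
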